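\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Kk}{\mathcal{K}}
\newcommand{\Ii}{\mathcal{I}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Xx}{\mathcal{X}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Dt}{\widetilde{\mathcal{D}}}
\newcommand{\Lt}{\widetilde{\boldsymbol{\Lambda}}}
\newcommand{\pP}{\mathbf{p}}
\newcommand{\mM}{\mathbf{m}}
\newcommand{\yY}{\mathbf{y}}
\newcommand{\aA}{\mathbf{a}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\lmb}{\boldsymbol{\lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\MDP}{\mathrm{MDP}}

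\begin{document}

\title{A Short Proof of the Modified Drift-plus-Penalty Guarantees for Multi-Infrastructure-Sharing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the main theorem of Nguyen and Modiano on the Modified Drift-plus-Penalty (MDP) policy, which schedules a shared network under per-frame probabilistic service guarantees. For bounded arrivals and a bounded concave utility, and under their Slater condition, we show that MDP meets the service guarantees and is mean rate stable. Its optimality gap is $O(T_s^2/V+1/\sqrt{T_s})$, where $T_s$ is the frame size, $V$ is the penalty weight, and the arrivals per frame are $O(T_s)$. The proof consists of Hoeffding's inequality, one convex combination and one telescoping sum. It gives explicit constants and does not need their lower bound on the frame size. Their margin on the arrival rates is also unnecessary for the expected utility, and with such a margin the bound holds almost surely.
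\end{abstract}

\maketitle

\section{Introduction}

In next generation networks, several Infrastructure Providers (InPs) may serve a common pool of clients whose Quality-of-Service (QoS) needs differ widely. A video stream must receive its share of service in nearly every time-frame, whereas a backup job only has to finish at some point. Nguyen and Modiano \cite{NM} model both needs by asking for stable queues together with a prescribed amount of service, with a prescribed probability, in each frame of $T_s$ slots. Their Modified Drift-plus-Penalty (MDP) policy applies the drift-plus-penalty rule \cite{NeelyBook} over a polyhedron of schedules that meet these requirements, built by the method of Bertsimas and Sim \cite{BS}. Their main result \cite[Theorem 5]{NM} bounds the backlog and the utility loss of this policy.

In this paper, we simplify the proof of that result. The original proof, the only one we know of, compares MDP in every frame with the intractable rule that optimizes over all schedules meeting the requirements. The resulting error is proportional to the backlog and has to be cancelled by a margin on the arrival rates. Carrying this out takes a Gaussian approximation of the Poisson binomial law, two exact penalty arguments, a sensitivity bound from Fenchel duality, a reduction to stationary policies and three auxiliary control problems.

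None of these steps is needed. Any schedule that meets the requirements enters the polyhedron once it is moved a fraction $\theta=O(1/\sqrt{T_s})$ of the way towards the Slater point. Since the Slater point itself supports the arrival rates, this move costs $O(\theta)$ in utility and creates no error proportional to the backlog.

Closest to our argument are \cite{HN,Robinson}. Huang and Neely \cite{HN} bound the drift-plus-penalty by the Lagrangian dual function evaluated at the backlog, and we use the same device (see also \cite{NeelySimple}). Restoring feasibility by mixing with a Slater point is a classical step in error bounds for convex programs \cite{Robinson,Bertsekas}. It is likewise standard to enforce a probabilistic constraint through an exponential tail bound \cite{NS}, and almost sure drift-plus-penalty bounds were established by Neely \cite{NeelyAS}. What we add is the way these tools are combined for MDP. In the model of \cite{NM} and under its Slater condition, we obtain the following:
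\begin{itemize}
\item We prove the backlog and utility bounds of \cite[Theorem 5]{NM} with explicit constants and with no lower bound on $T_s$. A margin on the arrival rates is used only for the almost sure form of the utility bound.
\item We show that the same bounds hold when the polyhedron is replaced by a larger one that has a single linear inequality per QoS requirement.
\end{itemize}

Sections \ref{sec:prelim}--\ref{sec:mdp} recall the model, the control problem and the policy. Section \ref{sec:guarantees} proves the guarantees, Section \ref{sec:application} applies the proof to the larger polyhedron, and Section \ref{sec:conclusion} concludes. The appendices treat sample paths and the sharpness of the bound.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notations}
Vectors are written in bold, and inequalities between them hold entrywise, as does the positive part $(\cdot)^+$. Logarithms are natural. A sum $\sum_{t<T}$ runs over $t=0,\dots,T-1$.

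\subsection{System Model}
The model is that of \cite{NM}.

\textbf{Network and Schedules:} There are finite sets $\Kk$ of InPs, $\Ii$ of clients and $\Cc$ of job types. Client $i$ is linked to the InPs in $N(i)$, and InP $k$ to the clients in $N(k)$. Each pair $j=(i,c)$ has a queue. We put
\[
J=|\Ii||\Cc|,\qquad n=|\Kk|T_s .
\]
A \emph{schedule} $\pP$ for a frame lists the probabilities $p^c_{ki}(\tau)$ that InP $k$ selects the pair $(i,c)$ in slot $\tau$. The schedules form the polytope $\Xx$ defined by $\pP\geq\zero$ and, for all $k,i,\tau$,
\[
\sum_{c\in\Cc}\sum_{i\in N(k)}p^c_{ki}(\tau)=1,\qquad
\sum_{c\in\Cc}\sum_{k\in N(i)}p^c_{ki}(\tau)\leq U_i ,
\]
where $U_i$ is the transmission rate of client $i$.

\textbf{Service:} A selected link delivers one packet with probability $r_{ki}$. Selections and deliveries are independent across InPs and slots. Under $\pP$, the service $\mu_j$ of queue $j=(i,c)$ in a frame is therefore a sum of at most $n$ independent Bernoulli variables, with mean
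\[
m_j(\pP)=\sum_{k\in N(i)}\sum_{\tau=0}^{T_s-1}r_{ki}\,p^c_{ki}(\tau).
\]
The map $\mM$ is linear, and $\|\bmu\|_1\leq n$. Hoeffding's inequality \cite{Hoeffding} states that, for $x\geq0$ and either sign,
\begin{equation}
P\big(\pm(\mu_j-m_j(\pP))\geq x\big)\leq e^{-2x^2/n}. \label{eq:hoeffding}
\end{equation}

\textbf{Queues:} In frame $t$, a policy chooses $\pP(t)$, and $a_j(t)\in[0,A_{max}]$ packets arrive at queue $j$. The backlogs satisfy
\begin{equation}
\QQ(0)=\zero,\qquad \QQ(t+1)=\big(\QQ(t)+\aA(t)-\bmu(t)\big)^+. \label{eq:queue}
\end{equation}
Let $\Hh_t$ be the history before frame $t$. As in the drift analysis of \cite{NM}, the past does not affect the mean arrivals: $\EE[\aA(t)\mid\Hh_t]=\lmb$, where $\lmb\neq\zero$. A policy \emph{stabilizes} $\lmb$ if $\EE[\|\QQ(T)\|_1]=o(T)$, which is mean rate stability.

\section{The Infrastructure Sharing Problem with QoS}
\label{sec:problem}

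Queue $j$ requests a delivery ratio $\gamma_j\geq0$ with reliability $q_j\in[0,1)$. The request is void unless $j$ belongs to $\Ss=\{j:q_j>0\}$. The feasible domain is
\[
\Dd=\big\{\pP\in\Xx:\ P(\mu_j>n\gamma_j)\geq q_j\ \text{ for all } j\in\Ss\big\}.
\]
A policy is \emph{feasible} if all its schedules lie in $\Dd$ and it stabilizes $\lmb$.

The utility $f$ is continuous and concave on $\Xx$, and takes values in $[f_{min},f_{max}]$ on $\Dd$. Let $R=f_{max}-f_{min}$. The long-term utility of a policy $\pi$ can be measured in expectation or along the sample path:
\begin{align*}
F^\pi&=\liminf_{T\to\infty}\frac1T\sum_{t<T}\EE[f(\pP(t))],\\
\widehat F^\pi&=\liminf_{T\to\infty}\frac1T\sum_{t<T}f(\pP(t)).
\end{align*}
The objective in \cite{NM} is written as $\widehat F^\pi$ and analyzed through expectations, so we cover both. We write $F^*$ for the supremum of $F^\pi$ over feasible policies.

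\section{The Modified Drift-plus-Penalty Policy}
\label{sec:mdp}

\subsection{The Lyapunov Drift}
Let $\Ll(t)=\frac12\|\QQ(t)\|_2^2$ and $\Delta(t)=\EE[\Ll(t+1)-\Ll(t)\mid\Hh_t]$. We begin with the usual drift bound \cite{NeelyBook}.

\begin{lemma}
\label{lem:drift}
Let $B_1=JA_{max}^2+n^2$. If $\pP(t)$ is determined by $\Hh_t$, then
\[
\Delta(t)\leq \tfrac12B_1+\QQ(t)\cdot\big(\lmb-\mM(\pP(t))\big).
\]
\end{lemma}
\begin{proof}
Write $\aA=\aA(t)$ and $\bmu=\bmu(t)$. Squaring \eqref{eq:queue} gives
\[
\Ll(t+1)-\Ll(t)\leq\tfrac12\|\aA-\bmu\|_2^2+\QQ(t)\cdot(\aA-\bmu).
\]
Both vectors are nonnegative, so $\|\aA-\bmu\|_2^2\leq\|\aA\|_2^2+\|\bmu\|_2^2\leq B_1$. Now condition on $\Hh_t$.
\end{proof}

\subsection{The Linearized Domain and the Policy}
For $j=(i,c)\in\Ss$, let
\[
\Gamma_j=\sqrt{2n\log\tfrac1{1-q_j}}.
\]
Consider the numbers $\max\{r_{ki}p^c_{ki}(\tau),\,1-r_{ki}p^c_{ki}(\tau)\}$, indexed by $k\in N(i)$ and the slot $\tau$. The safety margin $B_j(\pP)$ of \cite{NM} is the sum of the $\lfloor\Gamma_j\rfloor$ largest of them, plus $\Gamma_j-\lfloor\Gamma_j\rfloor$ times the next one.\footnote{This presupposes $\Gamma_j\leq|N(i)|T_s$. Otherwise the linear programming form of $B_j$ in \cite{NM} sums all the numbers, so $B_j\geq m_j$ and Assumption \ref{ass:slater} cannot hold.} Each number lies in $[\frac12,1]$, so
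\begin{equation}
\tfrac12\Gamma_j\leq B_j(\pP)\leq\Gamma_j. \label{eq:margin}
\end{equation}
The linearized domain is the compact set
\[
\Dt=\big\{\pP\in\Xx:\ m_j(\pP)\geq n\gamma_j+B_j(\pP)\ \text{ for all } j\in\Ss\big\}.
\]
Let $\Lt$ be the set of arrival rate vectors that some policy stabilizes using only schedules in $\Dt$. Given $V>0$, the MDP policy chooses
\begin{equation}
\pP(t)\in\operatorname*{argmax}_{\pP\in\Dt}\ \big\{\QQ(t)\cdot\mM(\pP)+Vf(\pP)\big\}, \label{eq:mdp}
\end{equation}
with ties broken by any fixed measurable rule.

\section{Guarantees for the MDP Policy}
\label{sec:guarantees}

We first compare the two domains (Lemma \ref{lem:domains}). We then bound the utility of every feasible policy (Lemma \ref{lem:dual}) and show that MDP nearly attains this bound (Theorem \ref{thm:main}). We work under Assumption 1 of \cite{NM}.

\begin{assumption}[Slater Condition]
\label{ass:slater}
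There are $\zeta>0$ and $\pP^\circ\in\Dt$ such that $\mM(\pP^\circ)\geq\lmb$ and
\[
m_j(\pP^\circ)\geq n(\gamma_j+\zeta)+B_j(\pP^\circ)\quad\text{for all } j\in\Ss.
\]
\end{assumption}

\subsection{Comparison of the Two Domains}
Define
\[
\kappa=\max_{j\in\Ss}\Big\{\sqrt{2\log\tfrac1{1-q_j}}+\sqrt{\tfrac12\log\tfrac1{q_j}}\Big\},\qquad
\theta=\min\Big\{1,\frac{\kappa}{\zeta\sqrt n}\Big\},
\]
with $\kappa=0$ if $\Ss$ is empty. The two tails in \eqref{eq:hoeffding} give the two inclusions of the next lemma.

\begin{lemma}
\label{lem:domains}
Under Assumption \ref{ass:slater},
\[
(1-\theta)\Dd+\theta\pP^\circ\ \subseteq\ \Dt\ \subseteq\ \Dd .
\]
\end{lemma}
\begin{proof}
Let $\pP\in\Dt$ and $j\in\Ss$. By \eqref{eq:margin} we have $m_j(\pP)\geq n\gamma_j+\Gamma_j/2$, so \eqref{eq:hoeffding} gives
\[
P(\mu_j\leq n\gamma_j)\leq e^{-\Gamma_j^2/(2n)}=1-q_j .
\]
Hence $\pP\in\Dd$.

The first inclusion is trivial if $\theta=1$, so let $\theta<1$. Take $\pP\in\Dd$ and $j\in\Ss$, and put $x=(n\gamma_j-m_j(\pP))^+$. If $x>0$, then \eqref{eq:hoeffding} gives $q_j\leq P(\mu_j>n\gamma_j)\leq e^{-2x^2/n}$. In every case, therefore,
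\[
x\leq\sqrt{\tfrac n2\log\tfrac1{q_j}}\leq\kappa\sqrt n-\Gamma_j=\theta n\zeta-\Gamma_j .
\]
The schedule $\pP'=(1-\theta)\pP+\theta\pP^\circ$ lies in $\Xx$ and satisfies
\begin{align*}
m_j(\pP')&\geq(1-\theta)(n\gamma_j-x)+\theta(n\gamma_j+n\zeta)\\
&\geq n\gamma_j-x+\theta n\zeta\ \geq\ n\gamma_j+\Gamma_j .
\end{align*}
By \eqref{eq:margin}, $\pP'\in\Dt$.
\end{proof}

\subsection{Stability and Utility Bounds}
For $\yY\geq\zero$, define the Lagrangian and the dual function by
\[
\ell(\pP,\yY)=f(\pP)+\yY\cdot(\mM(\pP)-\lmb),\qquad
G(\yY)=\sup_{\pP\in\Dd}\ell(\pP,\yY),
\]
and let $F^\dagger=\inf_{\yY\geq\zero}G(\yY)$. The next lemma is weak duality, which needs no convexity of $\Dd$.

\begin{lemma}
\label{lem:dual}
Every feasible policy $\pi$ satisfies $F^\pi\leq F^\dagger$.
\end{lemma}
\begin{proof}
By \eqref{eq:queue}, $\QQ(T)\geq\sum_{t<T}(\aA(t)-\bmu(t))$. Taking expectations,
\begin{equation}
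\frac1T\sum_{t<T}\EE\big[\lmb-\mM(\pP(t))\big]\leq\frac{\EE[\QQ(T)]}{T}\to\zero . \label{eq:average}
\end{equation}
For any $\yY\geq\zero$, the definition of $G$ gives
\begin{equation}
f(\pP(t))\leq G(\yY)+\yY\cdot\big(\lmb-\mM(\pP(t))\big). \label{eq:weak}
\end{equation}
Averaging \eqref{eq:weak} over $t<T$ in expectation and using \eqref{eq:average} yields $F^\pi\leq G(\yY)$.
\end{proof}

We can now state the main theorem.

\begin{theorem}
\label{thm:main}
Suppose Assumption \ref{ass:slater} holds, let $V>0$, and put
\[
g=\frac{B_1}{2V}+\frac{\kappa R}{\zeta\sqrt{|\Kk|T_s}} .
\]
\begin{enumerate}
\item[(i)] The MDP policy is feasible, and for every $T$,
\[
\EE[\|\QQ^{\MDP}(T)\|_1]\leq\sqrt{J\,(B_1+2VR)\,T}.
\]
\item[(ii)] Its utility satisfies $0\leq F^*-F^{\MDP}\leq g$.
\item[(iii)] If also $\lmb\in(1-\varepsilon)\Lt$ for some $\varepsilon>0$, then every feasible policy $\pi$ satisfies $\widehat F^\pi-\widehat F^{\MDP}\leq g$ almost surely.
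\end{enumerate}
\end{theorem}

\begin{proof}
Since $\pP^\circ\in\Dd$ and $\mM(\pP^\circ)\geq\lmb$, we have $\ell(\pP^\circ,\yY)\geq f_{min}$ for all $\yY\geq\zero$. Hence $f_{min}\leq F^\dagger\leq G(\zero)\leq f_{max}$. The number
\[
F_0=(1-\theta)F^\dagger+\theta f_{min}
\]
thus lies in $[f_{min},f_{max}]$ and is at least $F^\dagger-\theta R$.

Fix a frame $t$ and let $\yY=\QQ(t)/V$. By \eqref{eq:mdp}, the MDP schedule $\pP(t)$ maximizes the concave function $\ell(\cdot,\yY)$ over $\Dt$. For every $\pP\in\Dd$, Lemma \ref{lem:domains} therefore gives
\begin{align*}
\ell(\pP(t),\yY)&\geq\ell\big((1-\theta)\pP+\theta\pP^\circ,\yY\big)\\
&\geq(1-\theta)\,\ell(\pP,\yY)+\theta f_{min}.
\end{align*}
Taking the supremum over $\pP$ and using $G(\yY)\geq F^\dagger$, we obtain $\ell(\pP(t),\yY)\geq F_0$. This says that
\[
\QQ(t)\cdot\big(\lmb-\mM(\pP(t))\big)\leq V\big(f(\pP(t))-F_0\big),
\]
so by Lemma \ref{lem:drift},
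\begin{equation}
\Delta(t)\leq\tfrac12B_1+V\big(f(\pP(t))-F_0\big). \label{eq:key}
\end{equation}
Taking expectations and summing over $t<T$ gives
\begin{equation}
0\leq\EE[\Ll(T)]\leq\tfrac12B_1T+V\sum_{t<T}\big(\EE[f(\pP(t))]-F_0\big). \label{eq:sum}
\end{equation}

Each term of the last sum is at most $R$, and $\EE[\|\QQ(T)\|_1]^2\leq2J\,\EE[\Ll(T)]$ by Cauchy--Schwarz. This proves the backlog bound. Together with $\Dt\subseteq\Dd$, it shows that MDP is feasible. So (i) holds, and $F^{\MDP}\leq F^*$.

Dividing \eqref{eq:sum} by $VT$ and letting $T\to\infty$ gives
\[
F^{\MDP}\geq F_0-\frac{B_1}{2V}\geq F^\dagger-g .
\]
Since $F^\dagger\geq F^*$ by Lemma \ref{lem:dual}, this proves (ii). Part (iii) is derived from \eqref{eq:key} in Appendix \ref{app:paths}.
\end{proof}

To recover the asymptotic form in \cite{NM}, we hold $|\Kk|$, $J$, $\mathbf q$, $\zeta$ and $R$ fixed. We also take $A_{max}=O(T_s)$, as is implicit there, so that $B_1=O(T_s^2)$.

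\begin{corollary}[{\cite[Theorem 5]{NM}}]
\label{cor:source}
Under Assumption \ref{ass:slater} and in this regime,
\begin{align*}
\EE[\|\QQ^{\MDP}(T)\|_1]&=O\big(\sqrt{VT}+T_s\sqrt T\big),\\
0\leq F^*-F^{\MDP}&=O\Big(\frac{T_s^2}{V}+\frac1{\sqrt{T_s}}\Big).
\end{align*}
In particular, $V=T_s^{5/2}$ gives an optimality gap of $O(1/\sqrt{T_s})$.
\end{corollary}

The statement in \cite{NM} makes two further assumptions. One is a lower bound on $T_s$ (condition (21) there), which we never use. The other is that $\lmb\in(1-\varepsilon)\Lt$ for a specific $\varepsilon>0$ of order $1/\sqrt{T_s}$. That assumption makes part (iii) applicable, so the same gap holds almost surely when the objective is read along sample paths. In that reading too, the gap to an optimal policy is nonnegative because MDP is feasible. Appendix \ref{app:example} shows that the term $1/\sqrt{T_s}$ cannot be improved in general, and that its coefficient must depend on the smallest positive $q_j$, as $\kappa$ does.

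\section{Application to a Constant Safety Margin}
\label{sec:application}

Apart from the compactness of $\Dt$, the proofs use the margin $B_j$ only through \eqref{eq:margin}. They therefore apply unchanged to the constant margin $\Gamma_j/2$.

\begin{corollary}
Replace $B_j(\pP)$ by $\Gamma_j/2$ in the definition of $\Dt$, and accordingly in $\Lt$, in \eqref{eq:mdp} and in Assumption \ref{ass:slater}. Then Theorem \ref{thm:main} holds for the resulting policy.
\end{corollary}

The new domain contains the original one, and the new Slater condition follows from the original one. Each QoS requirement becomes the single linear inequality
\[
m_j(\pP)\geq n\gamma_j+\sqrt{\tfrac n2\log\tfrac1{1-q_j}},
\]
with no auxiliary variables.

\section{Conclusion}
\label{sec:conclusion}

Under the Slater condition, the linearized domain contains a slightly contracted copy of the true feasible domain. This inclusion gives the drift inequality \eqref{eq:key}, and summing that inequality gives both the stability of MDP and its optimality gap.

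\appendix
\section*{APPENDIX}

\section{Proof of Theorem \ref{thm:main}(iii)}
\label{app:paths}

We use the strong law for martingale differences \cite[Theorem 4 and Corollary 2]{NeelyAS} in the following form. If the variables $Z_t$ are uniformly bounded, $Z_t$ is determined by $\Hh_{t+1}$, and $\EE[Z_t\mid\Hh_t]\leq0$, then $\limsup_T\frac1T\sum_{t<T}Z_t\leq0$ almost surely. It suffices to prove that $\widehat F^\pi\leq F^\dagger$ and $\widehat F^{\MDP}\geq F^\dagger-g$ almost surely.

\textbf{Bounding $\widehat F^\pi$:} Under a feasible policy $\pi$, the vectors
\[
\bxi(t)=\aA(t)-\lmb-\bmu(t)+\mM(\pP(t))
\]
are bounded and have conditional mean zero. Hence $\frac1T\sum_{t<T}\bxi(t)\to\zero$ almost surely. By Fatou's lemma, $\liminf_T\|\QQ(T)\|_1/T=0$ almost surely. From \eqref{eq:queue} and \eqref{eq:weak}, for all $\yY\geq\zero$,
\[
\frac1T\sum_{t<T}f(\pP(t))\leq G(\yY)+\frac{\yY}{T}\cdot\Big(\QQ(T)-\sum_{t<T}\bxi(t)\Big).
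\]
Taking the lower limit, and then the infimum over $\yY$, gives $\widehat F^\pi\leq F^\dagger$.

\textbf{Bounding $\widehat F^{\MDP}$:} We first show that large backlogs have negative drift. Write $\lmb=(1-\varepsilon)\lmb'$ with $\lmb'\in\Lt$, so that $\lmb'\geq(1+\varepsilon)\lmb$. Applying \eqref{eq:average} to a policy that stabilizes $\lmb'$ within $\Dt$ shows that $\max_{\pP\in\Dt}\yY\cdot\mM(\pP)\geq\yY\cdot\lmb'$ for all $\yY\geq\zero$. By \eqref{eq:mdp}, the MDP schedule thus satisfies
\[
\QQ(t)\cdot\mM(\pP(t))\geq(1+\varepsilon)\,\QQ(t)\cdot\lmb-VR .
\]
Let $\eta=\varepsilon\min\{\lambda_j:\lambda_j>0\}$. Queues with $\lambda_j=0$ stay empty almost surely, so Lemma \ref{lem:drift} gives
\begin{equation}
\Delta(t)\leq\tfrac12B_1+VR-\eta\|\QQ(t)\|_2 . \label{eq:negative}
\end{equation}

Next, we pass to a concave function of $\Ll$ with bounded increments, a familiar step in drift analysis (see, e.g., \cite{ES}). Let $\rho=1+2VR/\eta$ and $W(t)=\phi(\Ll(t))$, where
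\[
\phi(x)=\begin{cases}x,&0\leq x\leq\rho^2/2,\\ \rho\sqrt{2x}-\rho^2/2,&x>\rho^2/2.\end{cases}
\]
Thus $W(t)$ is Huber's function \cite{Huber} of $\|\QQ(t)\|_2$. That function is $\rho$-Lipschitz, so $|W(t+1)-W(t)|\leq\rho\sqrt{B_1}$. Since $\phi$ is concave and differentiable,
\[
\EE[W(t+1)-W(t)\mid\Hh_t]\leq\phi'(\Ll(t))\,\Delta(t).
\]
If $\|\QQ(t)\|_2\leq\rho$, then $\phi'(\Ll(t))=1$ and \eqref{eq:key} bounds the right side. Otherwise $\phi'(\Ll(t))=\rho/\|\QQ(t)\|_2<1$, and by \eqref{eq:negative} the right side is at most
\[
\tfrac12B_1+VR-\eta\rho\ \leq\ \tfrac12B_1-VR\ \leq\ \tfrac12B_1+V\big(f(\pP(t))-F_0\big).
\]
In both cases, the uniformly bounded variables
\[
Z_t=W(t+1)-W(t)-\tfrac12B_1-V\big(f(\pP(t))-F_0\big)
\]
satisfy $\EE[Z_t\mid\Hh_t]\leq0$. Since $W(T)\geq0=W(0)$, the strong law gives $\widehat F^{\MDP}\geq F_0-B_1/(2V)\geq F^\dagger-g$ almost surely. \hfill$\square$

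\section{Sharpness and a Single Server Example}
\label{app:example}

Take one InP, one job type and two clients, with $r_{1i}=\frac12$ and $U_i=1$, so that $n=T_s$. The arrival rates are $\lambda_1=\lambda_2=n/16$, with $A_{max}\leq n$. Only client 1 has a QoS requirement, with $\gamma_1=\frac14$ and $q_1=q$. The utility is $f(\pP)=-m_1(\pP)/n$.

Selecting client 1 with probability $\frac34$ in every slot gives $\mM=(3n/8,\,n/8)$. For fixed $q$ and large $n$, Assumption \ref{ass:slater} therefore holds with $\zeta=\frac1{16}$. By Lemma \ref{lem:drift}, a constant schedule stabilizes any rate vector that is at most its mean service, so also $\lmb\in(1-\varepsilon)\Lt$ for all $\varepsilon\in(0,\frac12]$. Let $\Phi$ denote the standard normal distribution function.

\begin{claim}
Fix $z>0$ and $0<q<1-\Phi(4z/\sqrt3)$. In this example, $F^*-F^{\MDP}\geq z/\sqrt{T_s}$ for all large $T_s$ and all $V>0$.
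\end{claim}
\begin{proof}
Select client 1 with probability $\frac12-2z/\sqrt n$ in every slot. Then $\mu_1$ is binomial with mean $n/4-z\sqrt n$. By the central limit theorem, $P(\mu_1>n/4)\to1-\Phi(4z/\sqrt3)>q$. Both mean services exceed $n/16$ for large $n$, so this policy is feasible, and its utility is $-\frac14+z/\sqrt n$. On the other hand, every $\pP\in\Dt$ has $m_1(\pP)\geq n/4$, so $F^{\MDP}\leq-\frac14$.
\end{proof}

As $q\to0$, one may take $z$ of order $\sqrt{\log(1/q)}$, which matches the growth of $\kappa$. The corresponding constant $K_1$ of \cite{NM} stays bounded as $q\to0$, but its derivation uses an absolute upper bound on $\Phi^{-1}$ that fails near $1$. This does not affect Corollary \ref{cor:source}, in which $\mathbf q$ is fixed.

\end{document}
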